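# Exact Trade-Off Between Robustness and Nominal Variance for Energy-Triggered Reset Control of Discrete-Time Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reset control aims to improve disturbance rejection while staying robust to errors in a measured frequency response. This article determines how much improvement is possible. The plant is linear and discrete-time, its frequency response lies in star-shaped templates, and the worst-case $\ell_2$ gain over these templates is constrained. Under regularity assumptions, we find the least nominal variance, for a known noise spectrum, over all time-invariant nonlinear controllers that forget well-separated transients. A linear design must satisfy a multiplier inequality at every frequency. In a nonlinear design only an auxiliary linear controller has to do so, and the nominal design needs the inequality only on average over the noise spectrum. Finite-order reset controllers triggered by an energy balance approach this optimum. Hence robust stability costs arbitrarily little nominal variance, provided that some linear controller achieves a finite worst-case gain. Under a feasible modulus margin specification, the best robust gain and the minimum variance are approached simultaneously, and the advantage over linear control can be arbitrarily large.

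**Index Terms:** Reset control systems, frequency response uncertainty, multipliers, performance limitations.

## I. Introduction

Reset elements were proposed to escape the trade-offs of linear time-invariant (LTI) feedback [1], [2]. In precision motion control they are tuned to reject disturbances better than a linear controller of equal robustness [3], and they provably remove certain overshoot limitations [4].

Their stability is often assessed from a measured frequency response function (FRF). The $H_\beta$ condition [5] was given a graphical form in [6]. Hosseini and HosseinNia [7] extended that form to architectures with a parallel branch, examined the effect of delay, and left robustness, margins and conservativeness for future work. These tests certify a given loop. They do not tell how much a robust reset loop can gain over the best robust linear loop, or which reset law realizes the gain.

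Robust control theory answers neighbouring questions. Nonlinear controllers do not improve the optimal $H_\infty$ gain of a known plant [8], and related comparisons under integral quadratic constraints appear in [9]. The compromise between variance and worst-case gain for linear controllers is the mixed $H_2/H_\infty$ problem [10]. Multipliers give sufficient conditions for nonlinear loops [11], but the converse theorems [12]–[16] rely on linear nominal dynamics or on time-varying or nonlinear perturbations. Here the controller may be discontinuous while every plant is LTI, so a different lower bound is needed.

Under Assumption 1 below, the contributions are as follows:

- An exact formula for the least nominal variance compatible with a prescribed robust gain, over all time-invariant controllers with the forgetting property of Definition 2.
- A finite-order reset architecture that approaches this value, with robustness certified frequency by frequency on the FRF templates.
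- A proof that the variance cost of robust stability vanishes whenever a linear controller has finite robust gain. For a feasible modulus margin, the trade-off between robust gain and variance disappears altogether.

The trigger used here is quadratic in filtered signals, unlike the linear zero-crossing trigger of [7]. The idea of an energy budget comes from time-domain passivity control [17], and resets were used to enforce passivity in [18]. The lower bound borrows gate teleportation and correction techniques from quantum computation [19], [20], a commutator identity from [21], and the density of Toffoli and Hadamard gates [22]. The versions needed are proved below.

Section II describes the setting and Section III states the main theorem. Section IV studies the effect of the robustness requirement, Section V gives an example, and Section VI concludes. The longer proofs are in the appendices.

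## II. Preliminaries

### A. System description

Loop signals are real sequences on $\mathbb Z$ that vanish for all sufficiently negative times. The norm of $\ell_2(\mathbb Z)$ is $\|\cdot\|$, its restriction to times before $T$ is $\|\cdot\|_T$, and $S_t$ is the delay by $t$ samples. Transfer functions are written in the delay variable $\zeta$, and $F(\omega)$ denotes the value at $\zeta=e^{-j\omega}$. Elements of $H_\infty$, $H_2$ and $RH_\infty$ have real coefficients. The algebra $\mathcal A$ consists of the functions, with complex coefficients, that are analytic in the unit disc and continuous on its closure. Integrals over the circle are normalized, and $C$ denotes a constant.

Let $v=(e,u)$ collect the input and output of the controller. The loop with disturbance $w$ is

$$R_\delta v=w,\qquad R_\delta=R_0+\sum_{i=1}^k\delta_iR_i ,\tag{1}$$

and the signal monitored for robustness is $Z_\delta v$, where $Z_\delta=Z_0+\sum_i\delta_iZ_i$. For example, the loop $e=r-(1+\delta)Gu$ with coprime factorization $G=\tilde N/\tilde M$ has $R_\delta=[\tilde M\ \ (1+\delta)\tilde N]$ and $w=\tilde Mr$. Delays, integrators and unstable poles are allowed.

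The FRF information consists of templates $\mathcal T_\omega\subset\mathbb C^k$. Put $\mathcal T=\{(\omega,c):c\in\mathcal T_\omega\}$ and

$$\mathcal D=\{\delta\in RH_\infty^k:\ \delta(\omega)\in\mathcal T_\omega\ \text{for all }\omega\}.$$

We write $R_c$ and $Z_c$ for the matrices at frequency $\omega$ when $\delta(\omega)=c$.

**Assumption 1.**

- All $R_i,Z_i$ belong to $RH_\infty$, and $R_0$ has a right inverse in $RH_\infty$.
- The plant is strictly causal: at $\zeta=0$ we have $R_0=[M_0\ \ 0]$ with $M_0$ invertible, and $R_i=0$ for $i\ge1$.
- $\mathcal T$ is open and bounded. Each $\mathcal T_\omega$ contains $0$ and is star-shaped about it, and $\mathcal T_{-\omega}$ is its complex conjugate.
- The templates vary continuously: the section at $\omega$ of the closure of $\mathcal T$ is the closure of $\mathcal T_\omega$.
- For some $c_0>0$, $Z_c^*Z_c+R_c^*R_c\succeq c_0I$ on $\mathcal T$.

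The last condition holds, for instance, if $Z_\delta v$ includes a small multiple of $v$.

Choose $X,Y,\tilde Y\in RH_\infty$ with $[X\ \ Y]^{-1}=[R_0;\tilde Y]$, where the semicolon denotes stacking. The nominal closed loops $w\mapsto v$ of stabilizing finite-order LTI controllers form the set

$$\mathcal V=\{X+YQ:\ Q\in RH_\infty\}.$$

**Definition 1.** A *controller* is a causal, time-invariant Borel map $K:e\mapsto u$ with $K0=0$. By strict causality, (1) has a unique solution for each $w$.

The *robust gain* $\Gamma(K)$ is the least $\mu$ such that $v\in\ell_2$ and $\|Z_\delta v\|\le\mu\|w\|$ for all $\delta\in\mathcal D$ and $w\in\ell_2$. It is infinite if no such $\mu$ exists.

Fix $N,H\in RH_\infty$ with $H^{-1}\in RH_\infty$. Let $\nu_t$, $t\ge0$, be independent and identically distributed, with zero mean and identity covariance. The *nominal variance* is

$$J(K)=\limsup_{T\to\infty}\tfrac1T\,\mathbb E\|Nv\|_T^2\qquad(\delta=0,\ w=H\nu).$$

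**Definition 2.** Let $\mathcal K$ be the set of pairs $(e,Ke)$ in $\ell_2$. The controller *forgets* if, for every finite list $v_1,\dots,v_M\in\mathcal K$,

$$\operatorname{dist}\Big(\sum_iS_{t_i}v_i,\ \mathcal K\Big)\to0\quad\text{as}\quad\min_{i\ne l}|t_i-t_l|\to\infty .$$

Neither continuity nor homogeneity is required. LTI controllers forget.

**Remark 1.** Consider the discrete-time form of the architecture of [7], with stable rational linear filters. Its reset state obeys $x_{t+1}=\alpha\gamma_tx_t+u_{1,t}$ with $|\alpha|<1$, where $\gamma_t\in\{1,\gamma\}$ depends on the last two trigger signs and $|\gamma|\le1$. This controller forgets.

Indeed, a small change in the tail of $e$ brings the pre-filter and the shaping filter to rest in finite time, and it changes $u$ only slightly. Widely separated inputs of this kind do not affect each other's reset instants. Their responses therefore add, up to geometrically small tails. An integrator in the post-filter can be treated as part of the plant.

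### B. Foundational lemmas

A matrix function $W$ on the circle is called *real* if $W(-\omega)=\overline{W(\omega)}$.

**Lemma 1** ([23]–[25]).

1. If $W\in L_\infty$ is real, Hermitian and uniformly positive definite, then $W=F^*F$ with $F,F^{-1}\in H_\infty$. If $W$ is a trigonometric polynomial, $F$ is a polynomial.
2. Let $A\in L_\infty$ be real. If $\|Ax\|_0\le\|x\|$ for all $x\in\ell_2$ supported in $t\ge0$, then $\|A+Q\|_\infty\le1$ for some $Q\in H_\infty$.
3. Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$, where $\|\cdot\|_1$ is the trace norm.

**Lemma 2.** Let $I$ be a closed arc or a point, $I'$ an open neighbourhood of it, and $\varepsilon>0$. There is $\varepsilon'>0$ with the following property. For every compact $\Omega\subset I$ of measure less than $\varepsilon'$, some $h\in\mathcal A$ takes its values within $\varepsilon$ of $[0,1]$, satisfies $|h-1|<\varepsilon$ on $\Omega$, and satisfies $|h|<\varepsilon$ on the circle outside $I'$.

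*Proof.* For small $\alpha>0$, the function $\kappa(F)=F^\alpha/(1+F^\alpha)$ maps the closed right half-plane to within $\varepsilon$ of $[0,1]$. Choose $A$ so that $|\kappa(F)-1|<\varepsilon$ when $|F|\ge A$. Take a smooth $\varphi\ge0$ that equals $A$ on $\Omega$, has integral at most $2A\varepsilon'$, and is supported in a fixed compact neighbourhood of $I$ inside $I'$. Its Herglotz integral $F\in\mathcal A$ has real part $\varphi$ on the circle, and $|F|\le CA\varepsilon'$ outside $I'$. For small $\varepsilon'$, take $h=\kappa(F)$. ∎

Robustness will be expressed through the inequality

$$\Pi(\omega)\succeq Z_c^*Z_c-\mu^2R_c^*R_c+\varepsilon I\qquad(c\in\mathcal T_\omega).\tag{2}$$

If $\Pi$ satisfies (2) at a level $\mu_1<\mu$ with $\varepsilon=0$, then

$$(1+t)\Pi\ \text{ satisfies (2) with }\varepsilon=tc_0,\qquad t=\frac{\mu^2-\mu_1^2}{1+\mu_1^2}.\tag{3}$$

**Lemma 3.** Let $\Lambda,\Psi\in H_\infty$ and $\lambda,\mu,\varepsilon>0$, with $[\Lambda;R_0]$ invertible in $H_\infty$. Suppose that $\Pi=\lambda^2\Lambda^*\Lambda-\Psi^*\Psi$ satisfies (2) for almost every $\omega$. Let $\delta\in\mathcal A^k$ satisfy $\delta(\omega)\in\mathcal T_\omega$ for all $\omega$. Then $P_\delta=[\lambda\Lambda;\mu R_\delta]$ has a bounded analytic inverse, and $[Z_\delta;\Psi;\sqrt\varepsilon I]P_\delta^{-1}$ has norm at most one throughout the disc.

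*Proof.* For $t\in[0,1]$, inequality (2) gives $|[Z_{t\delta};\Psi;\sqrt\varepsilon I]x|\le|P_{t\delta}x|$ almost everywhere on the circle. Whenever $P_{t\delta}$ has a bounded analytic inverse, that inverse thus has norm at most $\varepsilon^{-1/2}$. Starting at $t=0$, Neumann series with a fixed step reach $t=1$. The maximum principle completes the proof. ∎

## III. FRF Based Characterization of the Optimal Trade-Off

**Definition 3.** A *multiplier of level $\mu$* is a continuous, real, Hermitian $\Pi$ that satisfies (2) for some $\varepsilon>0$ and all $\omega$, and for which some $V_s\in\mathcal V$ satisfies

$$V_s(\omega)^*\Pi(\omega)V_s(\omega)\prec0\qquad\text{for all }\omega .\tag{4}$$

Define $J^*(\mu)=\inf\|NVH\|_2^2$, where the infimum runs over all $V\in\mathcal V$ and all multipliers $\Pi$ of level $\mu$ such that

$$\int\operatorname{tr}\big(H^*V^*\Pi VH\big)\,d\omega<0 .\tag{5}$$

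The infimum of the empty set is $+\infty$.

Here $V_s$ is a safe linear design and $V$ is the design used under nominal noise. Condition (5) is a single scalar constraint, so the linear controller corresponding to $V$ may destabilize plants in the templates.

The following architecture combines the two designs.

**Definition 4.** An *energy-triggered reset controller* is specified by $V_s\in\mathcal V$, polynomial matrices $B$ and $\Theta$, numbers $\lambda>0$ and $\rho\in(0,1)$, and an integer hold time $\tau\ge1$. Its linear part is

$$w_0=R_0v,\qquad u=\text{the $u$-rows of }V_sw_0+Y\eta,\qquad b=B[w_0;\eta].\tag{6}$$

The signal $\eta$ is the output of a reset element with base linear transfer function $\Theta$, realized by a shift register $x$ driven by $w_0$. The controller also keeps a scalar balance, initially zero:

$$E_{t+1}=\rho E_t+|b_t|^2-\lambda^2|\eta_t|^2 .\tag{7}$$

Outside a hold period, $t$ is a *reset instant* if using the register output as $\eta_t$ would make $E_{t+1}$ negative. At a reset instant and during the next $\tau-1$ samples the element is *held*, meaning $\eta_t=0$ and $x_{t+1}=0$. At all other times it flows according to $\Theta$.

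There is no algebraic loop, because $w_{0,t}$ does not depend on $u_t$. Since $M_0$ is invertible, (6) implies $v=V_sw_0+Y\eta$.

**Theorem 1.** Let Assumption 1 hold and let $\mu>0$.

1. Every controller that forgets and has $\Gamma(K)<\mu$ satisfies $J(K)\ge J^*(\mu)$.
2. If $J^*(\mu)<\infty$, then for each $\varepsilon>0$ there is an energy-triggered reset controller that forgets and satisfies $\Gamma(K)<\mu$ and $J(K)\le J^*(\mu)+\varepsilon$.
3. $J^*(\mu)<\infty$ if and only if some finite-order LTI controller has $\Gamma(K)<\mu$.

*Proof.* Part 1 is proved in Appendix II and part 2 in Appendix III. An LTI controller with $\Gamma(K)<\mu$ forgets and has finite variance, so part 1 gives one direction of part 3. The other follows from Step 1 of Appendix III with $\Theta=0$. ∎

The lower bound rests on the following lemma.

**Lemma 4.** Under Assumption 1, let $K$ forget and let $\Gamma(K)<\mu$. Then there are a real Hermitian $\Pi\in L_\infty$ and $\varepsilon>0$ such that (2) holds for almost every $\omega$ and

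$$\langle v,\Pi v\rangle\le-\varepsilon\|v\|^2\qquad(v\in\mathcal K).\tag{8}$$

*Proof.* Appendix I.

**Remark 2.** The best finite-order linear controller is described by Definition 3 with the restriction $V=V_s$. Sufficiency is the case $\Theta=0$. Conversely, let an LTI controller with nominal loop $V=X+YQ$ have $\Gamma\le\mu_1<\mu$. Step 1 of Appendix I gives $|Z_cVx|\le\mu_1|R_cVx|$ on $\mathcal T$. With $\Lambda=\tilde Y-QR_0$, the function $\lambda^2\Lambda^*\Lambda-\varepsilon I$ is then a multiplier with $V_s=V$, for small $\varepsilon$ and large $\lambda$. The entire benefit of nonlinearity is therefore the passage from (4) to (5).

**Remark 3.** The uncertain plant enters only through (2), which is checked separately at each frequency, as is the test of [7]. For fixed $\Pi$, minimizing over $V$ is a convex $H_2$ problem with one quadratic constraint. For fixed $V$ and $V_s$, the conditions on $\Pi$ are convex. Joint convexity is not claimed.

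## IV. Effect of the Robustness Requirement

Assumption 1 holds throughout this section. Let $J_0=\inf_{V\in\mathcal V}\|NVH\|_2^2$ be the least variance when robustness is ignored.

**Corollary 1.** Suppose that there is no uncertain parameter and that $\mu>\inf_{\mathcal V}\|Z_0V\|_\infty$. Then

$$J^*(\mu)=\inf\{\|NVH\|_2^2:\ V\in\mathcal V,\ \|Z_0VH\|_2<\mu\|H\|_2\}.$$

*Proof.* Every multiplier dominates $Z_0^*Z_0-\mu^2R_0^*R_0$. Adding $\varepsilon I$ to this function gives a multiplier for all small $\varepsilon$. ∎

**Corollary 2.** If some finite-order LTI controller has finite robust gain, then $J^*(\mu)\to J_0$ as $\mu\to\infty$.

*Proof.* By Theorem 1 there is a multiplier $\Pi$ of some level $\mu_0$, with safe design $V_s$. Given $V\in\mathcal V$, put

$$V'=V+\frac{1+\zeta+\dots+\zeta^{n-1}}{n}(V_s-V)\in\mathcal V .$$

As $n\to\infty$, the cost of $V'$ tends to that of $V$. Moreover $V'=V_s$ at $\omega=0$, so the integrand of (5) for $V'$ is negative near that frequency. Choose a continuous even $d\ge1$, concentrated there, such that (5) holds for $d\Pi$ and $V'$. The function $d\Pi$ is a multiplier of level $\mu_0(\max d)^{1/2}$. ∎

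Corollary 2 lets the robust gain grow. For the modulus margin, a standard specification in motion control, this is unnecessary.

Let $G=\tilde N/\tilde M$ be a strictly causal scalar plant without poles or zeros on the unit circle, factored with $\tilde M$ all-pass. Take

$$R_\delta=[\tilde M(1+\zeta\delta)\ \ \tilde N],\qquad Z_\delta=N=[1\ \ 0],\qquad \mathcal T_\omega=\{|c|<1/M_s\}.\tag{9}$$

The modulus of the nominal sensitivity is $|V_e|$, where $V_e$ is the first entry of $V$. Put $S_{\min}=\inf_{\mathcal V}\|V_e\|_\infty$.

**Corollary 3.** In the setting (9), let $S_{\min}<M_s$ and $\mu_{\min}=S_{\min}/(1-S_{\min}/M_s)$. Then $J^*(\mu)=J_0$ for $\mu>\mu_{\min}$, and $J^*(\mu)=\infty$ otherwise.

*Proof.* Take $M\in(S_{\min},M_s)$ and $\theta=1-M/M_s$. For $v=(e,u)\in\mathbb C^2$ we have $|R_0v|\le|R_cv|+|e|/M_s$. Hence

$$M^2|R_0v|^2\le\frac{M^2}{\theta}|R_cv|^2+(1-\theta)|e|^2,$$

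which rearranges to

$$|e|^2-\frac{M^2}{\theta^2}|R_cv|^2\le\frac1\theta\big(|e|^2-M^2|R_0v|^2\big).$$

By (3), a positive multiple of the right-hand form satisfies (2) at any level above $M/\theta$. Condition (4) holds for any $V_s$ whose first entry has norm below $M$. Condition (5) reads $\|V_eH\|_2<M\|H\|_2$, and it holds for every $V$ whose variance does not exceed that of $V_s$. Letting $M\downarrow S_{\min}$ proves the first claim.

Conversely, (2) and (4) give $|V_{s,e}|<\mu|1+c\zeta\tilde MV_{s,e}|$ for $|c|<1/M_s$, with a uniform margin. Thus $\|V_{s,e}\|_\infty<M_s$ and $\|V_{s,e}\|_\infty/(1-\|V_{s,e}\|_\infty/M_s)<\mu$, so $\mu>\mu_{\min}$. ∎

## V. Illustrative Example

In (9), take the one-sample delay $G=\zeta$, the usual bound $M_s=2$, and the low-frequency disturbance model $H=(1-\zeta/2)^{-n}$. The available sensitivities are the functions $V_e\in RH_\infty$ equal to $1$ at $\zeta=0$. Hence $S_{\min}=1$, $\mu_{\min}=2$ and $J_0=1$, the last value being attained by $V_e=H^{-1}$.

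By Corollary 3, for every $n$ and every $\varepsilon>0$ there is a reset controller with

$$\Gamma(K)<2+\varepsilon,\qquad J(K)<1+\varepsilon .$$

It can be built with $w_0=e+\zeta u$, $u=\eta$ and $\Theta=\big(1-(1-\zeta/2)^n\big)/\zeta$.

A finite-order linear controller with finite robust gain has $|V_e|\le2$, by Remark 2 and the proof of Corollary 3. Jensen's formula gives $\int\log|V_e|^2\,d\omega\ge0$. The mean of $\log|V_e|^2$ over the arc $|\omega|\le\pi/3$ is therefore at least $-\log16$. On this arc $|H|^2\ge(4/3)^n$, so

$$J(K)\ge\frac1{48}\Big(\frac43\Big)^n .$$

With the plant and the templates fixed, the ratio between the best linear variance and the reset variance grows exponentially in $n$.

## VI. Conclusion

For discrete-time plants satisfying Assumption 1, the trade-off between robust gain and nominal variance has been determined exactly within the class of time-invariant controllers that forget. Energy-triggered resets approach the optimum. They replace a constraint at every frequency by its average over the noise spectrum, while the smallest attainable robust gain stays that of linear control.

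The variance guarantee concerns the nominal plant and the given spectrum. Continuous time and controllers that retain learned information indefinitely are not covered. It also remains open how closely a linear zero-crossing trigger can approach $J^*(\mu)$.

## Appendix I. Proof of Lemma 4

Fix $\mu_1$ with $\Gamma(K)\le\mu_1<\mu$. For $v\in\ell_2$, put

$$q(\omega,c,x)=|Z_cx|^2-\mu_1^2|R_cx|^2,\qquad \Phi(v)=\int\sup_{c\in\mathcal T_\omega}q(\omega,c,\hat v(\omega))\,d\omega .$$

The functional $\Phi$ is shift invariant, satisfies $\Phi(\alpha v)=\alpha^2\Phi(v)$, and obeys

$$|\Phi(v)-\Phi(v')|\le C(\|v\|+\|v'\|)\|v-v'\|.\tag{10}$$

We use the following averaging fact. Let $g(\omega,\theta)$ be measurable in $\omega$ and continuous in $\theta\in\mathbb T^n$, with $\sup_\theta|g|$ integrable. Then, as $T\to\infty$ through the integers,

$$\int g(\omega,\omega T,\dots,\omega T^n)\,d\omega\to\iint g\,d\theta\,d\omega .\tag{11}$$

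This follows from trigonometric approximation in $\theta$ and the Riemann–Lebesgue lemma. For $n=1$ it also holds for $g=f(\omega)p(\theta)$ with $f$ integrable and $p$ bounded and measurable. Let $\mathcal F_M(\theta)=M^{-1}|\sum_{i<M}e^{-ji\theta}|^2$ be the Fejér kernel.

**Step 1: $\Phi\le0$ on $\mathcal K$.** Fix $v\in\mathcal K$ and $\varepsilon>0$. Since $\mathcal T$ is open, there are finitely many disjoint closed intervals $I_l\subset(0,\pi)$ and values $c_l$ with $I_l\times\{c_l\}\subset\mathcal T$ such that:

- the energy of $\hat v$ outside the intervals $\pm I_l$ is less than $\varepsilon$;
- the function $c(\omega)$, equal to $c_l$ on $I_l$, to $\bar c_l$ on $-I_l$ and to $0$ elsewhere, satisfies $\int q(\omega,c(\omega),\hat v)\,d\omega>\Phi(v)-\varepsilon$.

The set of frequencies with $\operatorname{dist}(\omega T,2\pi\mathbb Z)\le M^{-1/2}$ has measure $O(M^{-1/2})$, independently of $T$. For large $M$, apply Lemma 2 to its intersection with each $I_l$, using small disjoint neighbourhoods and a small tolerance. Sum the functions $c_lh_l$ and their conjugate reflections, and approximate the result uniformly by a real polynomial. Because the templates are open and star-shaped, this gives $\delta\in\mathcal D$ with $|\delta(\omega)-c_l|<\varepsilon$ on each of those intersections.

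By forgetting, $v^T=\sum_{i<M}S_{iT}v$ lies within $o(1)$ of $\mathcal K$ as $T\to\infty$. Every $v'\in\mathcal K$ is the response to $R_\delta v'$, so it satisfies $\|Z_\delta v'\|\le\mu_1\|R_\delta v'\|$. Hence, uniformly in $\delta$,

$$\int\mathcal F_M(\omega T)\,q(\omega,\delta(\omega),\hat v(\omega))\,d\omega\le o(1).$$

The mass of $\mathcal F_M$ at distance more than $M^{-1/2}$ from $0$ is $O(M^{-1/2})$. Replacing $\delta(\omega)$ by $c(\omega)$ and using (11) gives $\Phi(v)\le C(\varepsilon+M^{-1/2})$. Thus $\Phi(v)\le0$.

**Step 2: Walsh sums.** For any family $v_m\in\mathcal K$ indexed by $m\in\mathbb F_2^n$,

$$\sum_{\theta\in\mathbb F_2^n}\Phi\Big(\sum_m(-1)^{m\cdot\theta}v_m\Big)\le0 .\tag{12}$$

To see this, place a copy of $v_{i\bmod 2}$ at time $i_1T+\dots+i_nT^n$ for each $i\in\{0,\dots,2M-1\}^n$. By forgetting, Step 1 and (10), the value of $\Phi$ on the sum has nonpositive limit as $T\to\infty$. By (11), this limit is $M^n$ times

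$$\iint\prod_l\mathcal F_M(2\theta_l)\ \sup_c q\Big(\omega,c,\sum_me^{-jm\cdot\theta}\hat v_m(\omega)\Big)\,d\theta\,d\omega .$$

As $M\to\infty$, the kernel converges to the uniform measure on $\{0,\pi\}^n$, which yields (12).

**Step 3: Orthogonal mixing.** For a finite tuple $\mathbf v=(v_x)$, write $\Phi(\mathbf v)=\sum_x\Phi(v_x)$. We prove that

$$\Phi(O\mathbf v)\le0\qquad\text{for all tuples in }\mathcal K\text{ and all real orthogonal }O.\tag{13}$$

Since $0\in\mathcal K$, tuples may be padded with zeros. Index them by bit strings $x\in\mathcal X=\mathbb F_2^d$, and define the following involutions of $\mathbb R^{\mathcal X}$, for distinct bit positions $a,b,c$:

- $\mathsf X_a$ flips $x_a$, and $\mathsf Z_a$ multiplies by $(-1)^{x_a}$;
- $\mathsf H_a=(\mathsf X_a+\mathsf Z_a)/\sqrt2$;
- $\mathsf C_{ab}$ adds $x_a$ to $x_b$, and $\mathsf D_{ab}$ multiplies by $(-1)^{x_ax_b}$;
- $\mathsf T_{abc}$ adds $x_ax_b$ to $x_c$.

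Let $\mathcal P$ be the group generated by the $\mathsf X_a$ and $\mathsf Z_a$. Its elements are signed permutations, so they preserve $\Phi(\mathbf v)$. The matrices $\mathsf H_a$, $\mathsf C_{ab}$ and $\mathsf D_{ab}$ normalize $\mathcal P$.

*Masks.* Fix $L$. For $\theta\in\mathbb F_2^n$ with $n\ge L$, regard the first $L$ bits as an element $s$ of the field $\mathbb F$ with $2^L$ elements. A *mask* is a matrix function

$$F(\theta)_{xy}=\alpha^{-1/2}\sum_{m\in A_{xy}}(-1)^{m\cdot\theta},\qquad \alpha=|\mathcal X|^{-1}\sum_{x,y}|A_{xy}|>0,$$

where, for each $x$, the sets $A_{xy}\subset\mathbb F_2^n$ are pairwise disjoint. Applying (12) to each row and using Parseval's identity, we obtain for uniform $\theta$

$$\mathbb E\,\Phi(F(\theta)\mathbf v)\le0,\qquad \mathbb E\|F(\theta)\|_F^2=|\mathcal X|.\tag{14}$$

Let $\mathcal Y$ be a finite $\mathbb F_2$-vector space, with maps $\pi:\mathcal X\times\mathcal Y\to\mathcal X$ and $p:\mathcal X\times\mathcal Y\to\mathbb F_2^n$. Introduce new bits $\theta'$ dual to $\mathcal X\times\mathcal Y$, and put

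$$W(\theta,\theta')=|\mathcal Y|^{-1/2}\sum_{x,y}(-1)^{\theta\cdot p(x,y)+\theta'\cdot(x,y)}\,e_{\pi(x,y)}e_x^{\top}.\tag{15}$$

If $F$ is a mask, so is $WF$. Indeed, the terms of $WF$ have labels $(m+p(x,y),x,y)$. Each label determines $x$, $y$ and $m$, and hence the column of $F$.

Call an orthogonal matrix function $O(\theta)$ *realizable* if the following holds. For every mask $F$ whose variables include those of $O$, there is a mask $F'$, possibly in more variables, such that $F'=\sigma OF$ whenever $s\ne0$. Here $\sigma\in\mathcal P$ may depend on all the variables. If $O_1,O_2$ are realizable and the values of $O_2$ normalize $\mathcal P$, then $O_2O_1$ is realizable. We establish four facts.

(a) *Constant permutations, elements of $\mathcal P$, and $\mathsf D_{ab}^{\theta_i}$ are realizable.* A permutation only reorders the rows of a mask, and elements of $\mathcal P$ are absorbed in $\sigma$. For $\mathsf D_{ab}^{\theta_i}$, use (15) with trivial $\mathcal Y$, $\pi(x)=x$ and $\theta\cdot p(x)=\theta_ix_ax_b$.

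(b) *$\mathsf H_a$ is realizable.* Choose $\kappa\in\mathbb F$ with field trace $\operatorname{Tr}\kappa=1$. Take $y=(\beta,y_1,y_2)\in\mathbb F_2\times\mathbb F^2$, let $\pi$ replace $x_a$ by $\beta$, and define $p$ by

$$\theta\cdot p(x,y)=\operatorname{Tr}(s^2y_1y_2+sx_ay_1+s\kappa\beta y_2).$$

The right side is $\mathbb F_2$-linear in $s$, as required. The new bits contribute a linear form in $(x,\beta)$ and a term $\operatorname{Tr}(\xi_1y_1+\xi_2y_2)$. For $s\ne0$, summing over $y_1$ gives a factor $|\mathbb F|$ and forces $y_2=(sx_a+\xi_1)/s^2$. The remaining exponent is

$$\operatorname{Tr}\frac{(s\kappa\beta+\xi_2)(sx_a+\xi_1)}{s^2}=x_a\beta+\text{an affine function of }(x_a,\beta).$$

Since $|\mathcal Y|=2|\mathbb F|^2$, it follows that $W\in\mathcal P\,\mathsf H_a$.

(c) *For every Boolean function $f(\theta)$, both $\mathsf C_{ab}^f$ and $\mathsf D_{ab}^f$ are realizable.* We have $\mathsf C_{ab}=\mathsf H_b\mathsf D_{ab}\mathsf H_b$ and, for $d\ge3$,

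$$\mathsf C_{ab}^f\mathsf C_{ab}^g=\mathsf C_{ab}^{f+g},\qquad \big(\mathsf C_{ab}^f\mathsf C_{bc}^g\big)^2=\mathsf C_{ac}^{fg}.\tag{16}$$

Starting from $f=1$ and $f=\theta_i$, these identities generate all Boolean functions.

(d) *If $O$ is realizable, so is $\mathsf T_{abc}O$.* Conjugating $\mathsf X_a$, $\mathsf X_b$ and $\mathsf Z_c$ by $\mathsf T_{abc}$ produces the extra factors $\mathsf C_{bc}$, $\mathsf C_{ac}$ and $\mathsf D_{ab}$, respectively. The other generators of $\mathcal P$ are unchanged. Permuting the rows of $\sigma OF$ by $\mathsf T_{abc}$ therefore gives

$$\sigma'\,\mathsf C_{bc}^{f_1}\mathsf C_{ac}^{f_2}\mathsf D_{ab}^{f_3}\,\mathsf T_{abc}OF,$$

where the $f_i$ are Boolean functions of the current variables. The three extra factors are removed by (c).

Thus every element $O$ of the group $\mathcal G$ generated by all the listed matrices is realizable, for every $L$. Starting from the mask $I$, we obtain a mask equal to $\sigma O$ whenever $s\neq0$. By the second identity in (14), the event $s=0$ contributes exactly $2^{-L}|\mathcal X|$ to its mean squared Frobenius norm. The inequality in (14) then gives

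$$(1-2^{-L})\,\Phi(O\mathbf v)\le C\,2^{-L}|\mathcal X|\sum_x\|v_x\|^2 .$$

Letting $L\to\infty$ proves (13) for $O\in\mathcal G$.

*Density.* Let $d=d_0+3$ with $d_0\ge3$, call the last three bits $a,b,c$, and put $\mathcal G_0=\{O:O\otimes I_8\in\mathcal G\}$. Padding with zeros shows that (13) holds on $\mathcal G_0$, and (10) extends it to the closure.

Since $\mathsf C_{ab}^{x_i}=\mathsf T_{iab}$, the identities (16) give $\mathsf C_{ab}^{f}\in\mathcal G$ for every Boolean function $f$ of the first $d_0$ bits. The matrix $A=(\mathsf C_{ab}^f\mathsf X_a)^2$ adds $f$ to $x_b$, and $(A\mathsf Z_b)^2$ multiplies by $(-1)^f$. Hence $\mathcal G_0$ contains all diagonal sign matrices. It also contains all affine permutations of $\mathbb F_2^{d_0}$ and the product of the $d_0$ Hadamard matrices.

In particular, $\mathcal G_0$ contains the reflections along $e_0$ and along the all-ones vector. Their product has trace $2^{d_0}-4+2^{2-d_0}$, which is not an algebraic integer, so it has infinite order. The closure of $\mathcal G_0$ thus has a nonzero Lie algebra.

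This algebra is invariant under conjugation by sign matrices. Under that action the matrices $e_xe_y^\top-e_ye_x^\top$ span pairwise inequivalent one-dimensional representations, so the algebra contains one of them. The affine group is doubly transitive, so it contains all of them. As $\mathcal G_0$ includes a reflection, its closure is the full orthogonal group. This proves (13).

**Step 4: Separation.** A list of $n$ copies of $v$ is orthogonally equivalent to $(\sqrt n\,v,0,\dots,0)$. By homogeneity and continuity of $\Phi$, (13) extends to tuples $\mathbf v=(\sqrt{\alpha_i}\,v_i)$ with $\alpha_i\ge0$ and $v_i\in\mathcal K$.

Take such a tuple and any finite tuple $\mathbf x$ in $\ell_2$. Put $A=\sum\alpha_iv_i\otimes v_i$ and $B=\sum x_i\otimes x_i$. After padding, polar decomposition in their common span gives an orthogonal $O$ with

$$\sum_i\|x_i-(O\mathbf v)_i\|^2=\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1 .$$

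By (10) and (13), for each $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of the tuples, such that

$$\Phi(\mathbf x)\le\varepsilon\operatorname{tr}A+C_\varepsilon\|A-B\|_1 .$$

On finite-rank symmetric operators, define

$$p(W)=\inf_{\mathbf v,\mathbf x}\big\{\varepsilon\operatorname{tr}A-\Phi(\mathbf x)+C_\varepsilon\|W-A+B\|_1\big\}.$$

This functional is sublinear, and $|p(W)|\le C_\varepsilon\|W\|_1$. The Hahn–Banach theorem gives a linear functional below $p$, represented by a bounded symmetric operator $P$. Evaluating at $-x\otimes x$ and at $v\otimes v$ gives

$$\langle x,Px\rangle\ge\Phi(x)\quad(x\in\ell_2),\qquad \langle v,Pv\rangle\le\varepsilon\|v\|^2\quad(v\in\mathcal K).$$

Both families of inequalities are shift invariant. They therefore hold for any weak-operator limit point of the Cesàro means of $S_{-t}PS_t$. Such a limit commutes with shifts, so it is multiplication by a real Hermitian $\Pi_1\in L_\infty$.

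Localizing $\hat x$ in frequency shows that $\Pi_1$ satisfies (2) almost everywhere, at level $\mu_1$ and with zero margin. Take $t$ from (3). If $\varepsilon$ was chosen small enough, $\Pi=(1+t)\Pi_1-\tfrac12tc_0I$ has the required properties. ∎

## Appendix II. Proof of Theorem 1, Part 1

Let $\Pi$ be given by Lemma 4. By (2) at $c=0$, the function $Y^*\Pi Y$ is uniformly positive definite. By the last item of Assumption 1, nominal responses satisfy $\|v\|\le C\|w\|$. Also $\|w\|=\|R_0v\|\le C\|v\|$.

**Step 1: A safe linear design.** Factor $Y^*\Pi Y=D^*D$ by Lemma 1, and put $A=D^{-*}Y^*\Pi X$ and $\Sigma=A^*A-X^*\Pi X$. For $w\in\ell_2$ supported in $t\ge0$, the nominal response is $v=Xw+Y\xi$, where $\xi=\tilde Yv$ is also supported in $t\ge0$. By (8), for some $\varepsilon_1>0$,

$$\|D\xi+Aw\|^2-\langle w,\Sigma w\rangle\le-2\varepsilon_1\|w\|^2 .$$

Shift invariance gives $\Sigma\succeq2\varepsilon_1I$ almost everywhere. Factor $\Sigma-\varepsilon_1I=F^*F$. Since $D\xi$ vanishes at negative times, $\|Aw\|_0\le\|Fw\|$. Lemma 1 yields $Q'\in H_\infty$ with $\|AF^{-1}+Q'\|_\infty\le1$. For $Q_s=D^{-1}Q'F$, we conclude that

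$$(X+YQ_s)^*\Pi(X+YQ_s)\preceq-\varepsilon_1I\quad\text{almost everywhere}.\tag{17}$$

**Step 2: A nominal linear design.** For $q\in H_2$, put

$$\mathcal Q(q)=\int\operatorname{tr}\big((XH+Yq)^*\Pi(XH+Yq)\big)\,d\omega .$$

This functional is convex and continuous.

Let $v^T$ be the nominal response when $\nu$ is switched off at time $T$, and let $\xi^T=\tilde Yv^T$. Project $\xi^T$ linearly onto $\nu_0,\dots,\nu_{T-1}$:

$$\xi^T=\sum_{s<T}(S_sq_s)\,\nu_s+\xi^\perp .$$

Causality and independence give $q_s\in H_2$, and $\sum_s\|q_s\|_2^2\le\mathbb E\|\xi^T\|^2\le CT$. Let $\bar q_T$ be the mean of the $q_s$. The remainder $\xi^\perp$ is uncorrelated with these noise samples, and $Y^*\Pi Y\succeq0$. Thus (8) gives, for some $\varepsilon_2>0$,

$$T\,\mathcal Q(\bar q_T)\le\sum_s\mathcal Q(q_s)\le\mathbb E\langle v^T,\Pi v^T\rangle\le-\varepsilon_2T .$$

The sequence $\bar q_T$ is bounded, so a subsequence converges weakly to some $q$, and $\mathcal Q(q)\le-\varepsilon_2$.

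Before time $T$, the response $v^T$ equals the response to the unswitched noise. For fixed $L$, orthogonality gives

$$\mathbb E\|Nv\|_T^2\ge\sum_{s\le T-L}\|N(XH+Yq_s)\|_L^2,$$

where the norms on the right are Frobenius norms of the first $L$ impulse response coefficients. The omitted $q_s$ have total norm at most $\sqrt{CLT}=o(T)$. Convexity and passage to the limit give $\|N(XH+Yq)\|_L^2\le J(K)$. Letting $L\to\infty$ gives $\|N(XH+Yq)\|_2^2\le J(K)$.

Approximate $qH^{-1}$ in $H_2$ by a polynomial $Q$. For any prescribed $\varepsilon_3>0$, we obtain $V=X+YQ\in\mathcal V$ that satisfies (5) and $\|NVH\|_2^2\le J(K)+\varepsilon_3$.

**Step 3: A continuous multiplier.** Put $\Lambda=\tilde Y-Q_sR_0$. By (17), $\lambda^2\Lambda^*\Lambda-\Pi$ is uniformly positive definite for large $\lambda$. Factor it as $\Psi^*\Psi$. By Lemma 3, every $\delta\in\mathcal A^k$ with graph in $\mathcal T$ satisfies, at each point of the open disc,

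$$Z_\delta^*Z_\delta+\Psi^*\Psi+\varepsilon I\preceq\lambda^2\Lambda^*\Lambda+\mu^2R_\delta^*R_\delta .\tag{18}$$

For $(\omega_0,c)\in\mathcal T$, Lemma 2 with $\Omega=\{\omega_0\}$ gives such a $\delta=ch$ with $\delta(\omega_0)$ arbitrarily close to $c$. By compactness and continuity of the templates, for each $\varepsilon'>0$ finitely many of these functions have the following property: every $(\omega,c)\in\mathcal T$ satisfies $|c-\delta(\omega)|<\varepsilon'$ for one of them.

For $r<1$, define

$$\Lambda_r=\tilde Y-Q_s(r\zeta)R_0,\qquad \Pi_r=\lambda^2\Lambda_r^*\Lambda_r-\Psi(r\zeta)^*\Psi(r\zeta)-\tfrac\varepsilon4I .$$

Evaluate (18) at $re^{-j\omega}$ for the finitely many functions $\delta$. These functions and $R_i,Z_i,\tilde Y$ are uniformly continuous on the closed disc, while $Q_s$ and $\Psi$ are bounded. Taking $\varepsilon'$ small and then $r$ near one shows that $\Pi_r$ satisfies (2) with margin $\varepsilon/4$.

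Since $\Lambda_r(X+YQ_s(r\zeta))=0$, condition (4) holds for $X+YQ_s(r\zeta)$. It persists when $Q_s(r\zeta)$ is approximated uniformly by a polynomial. Finally, $\Pi_r\to\Pi-\tfrac\varepsilon4I$ boundedly and almost everywhere, so (5) holds for $\Pi_r$ and $V$ when $r$ is near one. Hence $J^*(\mu)\le J(K)+\varepsilon_3$, with $\varepsilon_3$ arbitrary. ∎

## Appendix III. Proof of Theorem 1, Part 2

Take $\Pi$, $V_s=X+YQ_s$ and $V$ satisfying (2), (4) and (5), with cost close to $J^*(\mu)$. All three conditions survive small uniform perturbations. We may therefore assume that $V=V_s+Y\Theta$ with $\Theta$ polynomial, and that $\tilde\Pi=[V_s\ Y]^*\Pi[V_s\ Y]$ is a trigonometric polynomial.

By (4) and Lemma 1, for large $\lambda$ there is a polynomial $B$ with

$$B^*B=\operatorname{diag}(0,\lambda^2I)-\tilde\Pi .$$

Use these data in Definition 4. With $\Lambda=\tilde Y-Q_sR_0$ and $\Psi=B[R_0;\Lambda]$, we have $\eta=\Lambda v$, $b=\Psi v$ and $\Pi=\lambda^2\Lambda^*\Lambda-\Psi^*\Psi$. Let $L$ bound the degrees of $B$ and $\Theta$. Each register entry is zero or a recent input, so $|\eta_t|\le C\max_{0\le i\le L}|w_{0,t-i}|$.

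**Step 1: Robust gain.** The reset rule keeps $E_t\ge0$. Summing (7) gives

$$\|b\|_T^2-\lambda^2\|\eta\|_T^2=E_T+(1-\rho)\sum_{t<T}E_t\ge0 .$$

By Lemma 3, for each $\delta\in\mathcal D$ the map $(\lambda\eta,\mu w)\mapsto(Z_\delta v,b,\sqrt\varepsilon\,v)$ is a causal contraction. Therefore

$$\|Z_\delta v\|_T^2+\varepsilon\|v\|_T^2\le\mu^2\|w\|_T^2\qquad\text{for all }T .$$

Thus $v\in\ell_2$ whenever $w\in\ell_2$. Since $\|w\|\le C\|v\|$ uniformly in $\delta$, we have $\Gamma(K)<\mu$. This holds for every $\rho$ and $\tau$.

**Step 2: Forgetting.** The elements of $\mathcal K$ are the signals $V_sw_0+Y\eta$ with $w_0\in\ell_2$. By causality and the bound on $\eta$, truncating $w_0$ at a late time changes them only slightly. It suffices to consider finitely supported inputs.

After such an input, the registers of $B$ and $\Theta$ empty, the hold period ends, and $E$ decays to zero through nonnegative values. For the next input, only finitely many tests have a nonzero register output, and all other tests are passed. A passed test remains passed when the initial balance increases. A failed test remains failed when the increase is small enough. By induction, the outputs $\eta$ of sufficiently separated inputs add exactly.

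**Step 3: Nominal variance.** Now $w_0=w=H\nu$. Let $\varphi_t=|b_t|^2-\lambda^2|\eta_t|^2$. Let $f^0_t$ and $f^1_t$ be the values that $\varphi_t$ would take with $\eta\equiv0$ and with $\eta\equiv\Theta w$, respectively. By (4) and (5), both have positive stationary means. Choose $g_t=C\sum_{i=0}^{2L}|w_{t-i}|^2$ to bound $|\varphi_t|$, $|f_t^0|$, $|f^1_t|$ and $\lambda^2$ times the squared register output.

Divide the times before $t$ into consecutive blocks $I_0,I_1,\dots$ of length $\ell\ge2L$, counted backwards. Put

$$F_i=\min\Big(\sum_{I_i}f^0,\ \sum_{I_i}f^1\Big),\qquad G_i=\sum_{I_i}g .$$

Call $I_i$ *clean* if the element stays in one mode, flowing or held, throughout $I_i\cup I_{i+1}$. A clean block has $\sum_{I_i}\varphi\ge F_i$, and every block has $\sum_{I_i}\varphi\ge F_i-2G_i$.

Take $\tau=M\ell$. Reset instants are at least $\tau$ apart, so any $M+1$ consecutive blocks contain at most four changes of mode. Among any $M$ consecutive blocks, at most eight are therefore not clean. For every $A>0$, (7) gives

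$$E_t\ge\sum_{i\ge0}\rho^{i\ell}\Big[F_i-2(G_i-A)_+-(1-\rho^\ell)G_i\Big]-\frac{16A}{1-\rho^{M\ell}} .\tag{19}$$

The right side does not depend on the reset instants.

Evaluate it first for the stationary version of $w$, which is mixing. By the ergodic theorem, $\mathbb EF_0>0$ for large $\ell$. Fix such an $\ell$, and then choose $A$ and $M$ so that

$$\kappa=\mathbb E\big[F_0-2(G_0-A)_+\big]-16A/M>0 .$$

Again by the ergodic theorem, $1-\rho^\ell$ times the right side of (19) tends to $\kappa$ in $L_1$ as $\rho\to1$. For fixed $\rho$, the actual input differs from its stationary version by a term that decays exponentially in mean square. The two versions of the right side thus differ by $o(1)$ in $L_1$ as $t\to\infty$.

A reset at time $t$ requires $\rho E_t<g_t$. Consequently,

$$\lim_{\rho\to1}\ \limsup_{t\to\infty}\ \mathbb P(t\text{ is a reset instant})=0 .$$

The event $\eta_t\ne(\Theta w)_t$ requires a reset in $[t-\tau-L,\,t]$. Also $|\eta_t-(\Theta w)_t|^2\le Cg_t$, and the variables $g_t$ are uniformly integrable. Hence $\limsup_t\mathbb E|\eta_t-(\Theta w)_t|^2\to0$ as $\rho\to1$. Finally, $v-Vw=Y(\eta-\Theta w)$ with $Y$ stable, so $J(K)\to\|NVH\|_2^2$. ∎
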